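\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SV}{\mathsf{SV}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\en}{\mathsf{end}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\mk}{\mathsf{mark}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\off}{\mathbf{0}}
\newcommand{\on}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\title{Timeline-based synthesis with alternating conjunctive rules\\ is singly exponential or non-elementary}
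\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategies for qualitative timeline-based planning are computed on a deterministic finite automaton (DFA) that recognizes the solution plans. It is therefore important to know which synchronization rules keep this automaton small.
We study rules, interpreted over finite plans in discrete time, that consist of an arbitrary quantifier prefix and a conjunction of guarded atoms. The atoms come from a fixed finite constraint language $\Gamma$ with equality and constants. Existential quantifiers range over auxiliary timelines. Universal ones range over the tokens with a given value, or over the timelines of a hidden state variable with its own finite domain.
We prove a dichotomy. If $\Gamma$ has an edge polymorphism, then a DFA of singly exponential size exists, whatever the number of quantifier alternations. Plan existence is then PSPACE-complete, and strategy existence (without domain rules) is EXPTIME-complete.
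For every other $\Gamma$, rules with unbounded alternation express all first-order properties of plans with linear overhead. No elementary function then bounds the size of the automata, and both problems are TOWER-complete.
The criterion is decidable, and the hard languages are exactly those whose conjunctions can define a certain disjunction.
\end{abstract}

\section{Introduction}

\emph{Timeline-based planning} describes a system through the histories of its components and through temporal rules that tie these histories together. It was developed for space missions~\cite{Mus94}, and its theory rests on the formalization in~\cite{CMOU16}. When some components are run by an environment, a plan is not enough and one needs a strategy. Timeline-based games model this situation. For the full language they are 2EXPTIME-complete~\cite{GMOCR20}, and controllers are obtained from a DFA of doubly exponential size~\cite{AGGMP24}.

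In the \emph{qualitative} fragment, rules only compare the order of events. Its solution plans are recognized by nondeterministic automata of exponential size~\cite{DGLM20}, but a game needs a deterministic arena. Della Monica, Montanari, and Sala~\cite{DMS25}, revising~\cite{ADGGM24}, built a singly exponential DFA for the \emph{eager} rules. These rules exclude two features: disjunctions, and conjunctions that leave the choice of a token ambiguous. The same authors showed that disjunctions can make the DFA larger, and they left open whether conjunctions can. They also determined which of Allen's relations are eager.

Behind these results lies a general question: which conjunctive rules can be determinized at the cost of one exponential? A rule has two ingredients, its atoms and its quantifiers, and the eager fragment fixes both. The atoms are order comparisons, and the quantifier prefix is $\forall\exists^*$. Freeing the prefix looks especially dangerous. The usual translation of logic into automata determinizes at every alternation, and for first-order logic the resulting tower of exponentials cannot be avoided~\cite{Sto74}.

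In this paper, we free both ingredients. We fix a finite set $\Gamma$ of relations over a finite domain, containing equality and the constants. An \emph{alternating rule} over $\Gamma$ quantifies over tokens and auxiliary timelines, in any order, and then states a conjunction of atoms from $\Gamma$. Each atom is activated by a condition on the current events of the plan. The range of a universal quantifier may be restricted, but it may not depend on other quantified objects. Disjunction-free qualitative rules are the special case in which $\Gamma$ is the order on $\{0,1\}$ and the prefix is $\forall\exists^*$. Other choices of $\Gamma$ give modular counting, resource assignment, or Horn dependencies.

We show that there are only two possible behaviors (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{l|c|c|c}
 & size of the DFA & plan existence & strategy existence\\ \hline
$\Gamma$ has an edge polymorphism & $2^{\mathrm{poly}}$ & PSPACE-complete & EXPTIME-complete\\
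$\Gamma$ has none & non-elementary & TOWER-complete & TOWER-complete
\end{tabular}
\end{center}
In the first row, the degree of the polynomial depends on $\Gamma$ only, and not on the number of alternations. The second row uses unbounded alternation and universal quantifiers with restricted domains. It applies to all remaining languages, including some, such as Horn clauses, whose satisfiability problem is easy. Strategy existence refers to the reachability game of Definition~\ref{def:game}.

The theorem also explains the role of disjunction. A language is in the second row exactly when its conjunctions define a relation of the form ``$s$ is off, or $p$ is equivalent to $q$'', which we call a \emph{switch}. Order comparisons do not define one. Hence the ambiguity restriction of~\cite{DMS25} can be dropped, and token quantifiers can even alternate freely, with no loss in complexity (Corollary~\ref{cor:tokens}).

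We use several tools from the algebraic theory of constraints. Edge operations, and the resulting bound on the number of invariant relations, are due to Berman et al.~\cite{BIMMVW10}. Our elimination of alternations adapts Chen's collapsibility technique~\cite{Che08} from quantified constraint satisfaction, where restricted quantifier ranges were studied by Bodirsky and Chen~\cite{BC09}. The states of our DFA are representative families in the sense of~\cite{Bol65,Mon85}, and we bound their size with the parallelogram terms of Kearnes and Szendrei~\cite{KS12}. The switch is extracted from Barto's theorem~\cite{Bar18}, by an argument close to~\cite{DKS12}. Related gadgets give hardness results for comparing formulas~\cite{BCV13} and for quantified equality constraints~\cite{ZMW23}. Closure properties of constraints have also been used recently to match event patterns in a given word~\cite{AMRS26}. Apart from these tools, the new steps are three: a reduction of a rule to polynomially many $\forall\exists$ tests, a bound on the memory of such a test that is independent of the length of the plan, and a simulation of first-order logic by an arbitrary switch.

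Section~\ref{sec:background} collects the background, and Section~\ref{sec:rules} defines alternating rules. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:tests} removes the alternations, and Section~\ref{sec:dfa} constructs the DFA. Section~\ref{sec:maximal} combines the two bounds, and Section~\ref{sec:conclusions} lists open problems. One algebraic proof is deferred to the appendix.

\section{Background}\label{sec:background}

\subsection{Timeline-based planning}

We work in the qualitative setting, where durations are arbitrary positive integers.

\begin{definition}[State variable, timeline, and plan]
A \emph{state variable} $x$ has a finite domain $V_x$ and a transition function $T_x:V_x\to 2^{V_x}$. A \emph{timeline} for $x$ with \emph{horizon} $h\ge1$ divides $[0,h)$ into consecutive nonempty intervals with integer endpoints, called \emph{tokens}. Each token holds a value of $V_x$, and a token with value $v$ can only be followed by one with a value in $T_x(v)$. A \emph{plan} over a nonempty finite set $\SV$ of state variables has one timeline for each variable, all with the same horizon.
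\end{definition}

A \emph{qualitative atom} is an inequality $t_1\le t_2$ or $t_1<t_2$, where each $t_i$ is $\st(a)$ or $\en(a)$ for a token name $a$. A quantifier $\exists a[x=v]$ or $\forall a[x=v]$ ranges over the tokens of $x$ with value $v$. In this notation, a disjunction-free qualitative rule is a sentence
\[
\forall a_0[x_0=v_0]\ \exists a_1[x_1=v_1]\cdots\exists a_n[x_n=v_n].\ C,
\]
where $C$ is a conjunction of qualitative atoms and the first quantifier, the \emph{trigger}, may be missing. Eager rules~\cite{DMS25} form a proper subclass of these rules. We will not need their definition.

\subsection{Words and strategies}

A plan with horizon $h$ is encoded by a word $\sigma_0\sigma_1\cdots\sigma_h$, with one letter for each \emph{instant}. For every $x\in\SV$, the letter $\sigma_i$ records the value of $x$ on $[i-1,i)$, its value on $[i,i+1)$, and whether $i$ is an endpoint of a token of $x$. A missing value is written $-$. The alphabet has exponential size, and a DFA that remembers the current values can check that a word encodes a plan. We identify plans with their words.

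A \emph{guard} is a Boolean formula over the tests $x=v$ (value before the instant), $x'=v$ (value after it), and $\new(x)$ (the instant is an endpoint). It is evaluated on a single letter. We abbreviate $\new(x)\wedge x'=v$ as $\st(x,v)$. The guards $\first$ and $\last$, which test for a missing value, hold exactly at the instants $0$ and $h$.

A \emph{planning problem} $P$ consists of a set $\SV$ and a finite set of rules, and $|P|$ is the length of its description. A \emph{solution} is a plan that satisfies all the rules. The \emph{plan-existence problem} asks whether there is one.

\begin{definition}[Strategy existence]\label{def:game}
Let $\SV$ be partitioned between two players, Charlie and Eve. At each instant, first Charlie and then Eve choose, for each of their variables, whether to continue the current token or to start a new admissible one. At instant $0$ they must start tokens. At any later instant Charlie may instead stop the play, which closes all current tokens. He wins if he eventually stops and the resulting plan is a solution. The \emph{strategy-existence problem} asks whether he has a winning strategy.
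\end{definition}

This is a basic form of the games of~\cite{GMOCR20}: there are no domain rules, and each player controls the durations of their own tokens. Given a DFA for the solutions, it becomes a reachability game on that DFA, and a strategy can be computed in time polynomial in the numbers of states and letters.

\subsection{Constraint languages and polymorphisms}

Throughout, $D$ is a finite set with at least two elements. A \emph{constraint language} $\Gamma$ is a finite set of relations over $D$ that contains equality and all singletons $\{d\}$. It is fixed, and constants in asymptotic bounds may depend on it.

A relation is \emph{invariant} under an operation on $D$ if it is closed under coordinatewise application of that operation. A \emph{polymorphism} of $\Gamma$ is an operation under which all its relations are invariant. Because of the singletons, every polymorphism $f$ is idempotent: $f(d,\dots,d)=d$. A relation is \emph{pp-definable} from $\Gamma$ if it is defined by a conjunction of atoms from $\Gamma$ with some variables existentially quantified.

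\begin{fact}[\cite{Gei68,BKKR69}]\label{fact:galois}
A nonempty relation is pp-definable from $\Gamma$ if and only if it is invariant under all polymorphisms of $\Gamma$.
\end{fact}

\begin{definition}[Edge operation~\cite{BIMMVW10}]
For $k\ge2$, a \emph{$k$-edge operation} is an operation $e$ of arity $k+1$ such that, for all $a,b\in D$,
\[
e(b,b,a,a,\dots,a)=e(b,a,b,a,\dots,a)=a,
\]
and $e(a,\dots,a,b,a,\dots,a)=a$ whenever the single $b$ is in one of the places $4,\dots,k+1$.
\end{definition}

For example, the majority of the last three of four Boolean arguments is a $3$-edge operation. In a group, $(a,b,c)\mapsto ba^{-1}c$ is a $2$-edge operation. Let $\A=(D,e)$. A \emph{subuniverse} of $\A^n$ is a subset of $D^n$, possibly empty, that is invariant under $e$. Subuniverses are closed under products, intersections, projections, and the substitution of constants for coordinates.

\begin{fact}\label{fact:edge}
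Let $e$ be a $k$-edge operation on $D$, and let $\A=(D,e)$.
\begin{enumerate}
\item[(a)] $\A^n$ has $2^{O(n^k)}$ subuniverses, and each has a generating set of size $O(n^k)$~\cite{BIMMVW10}.
\item[(b)] $\A$ has a term operation $p$ of arity $k+3$ such that
\[
p(a,a,b;\,c,b,\dots,b)=b\qquad\text{and}\qquad p(b,a,a;\,b,\dots,b,c,b,\dots,b)=b,
\]
where in the second identity $c$ may be in any of the last $k-1$ places~\cite{KS12}.
\item[(c)] Deciding whether a tuple of $D^n$ lies in the subuniverse generated by given tuples is in NP, with $n$ part of the input~\cite{BMS19}.
\end{enumerate}
\end{fact}

An algebra has the \emph{shifting property} if the following holds for all its congruences $\alpha,\beta,\gamma$ with $\alpha\cap\beta\subseteq\gamma$: whenever $(a,b),(c,d)\in\alpha$, $(a,c),(b,d)\in\beta$, and $(a,b)\in\gamma$, also $(c,d)\in\gamma$. By a theorem of Gumm~\cite{Gum83}, a variety is congruence modular if and only if all its members have this property. Barto~\cite{Bar18} proved that a finite, finitely related algebra in a congruence modular variety has an edge term. Together, they give the following.

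\begin{fact}\label{fact:barto}
Consider the algebra on $D$ whose operations are all the polymorphisms of $\Gamma$. If every member of the variety that it generates has the shifting property, then $\Gamma$ has an edge polymorphism.
\end{fact}

\section{Alternating rules}\label{sec:rules}

For a plan with horizon $h$, an \emph{auxiliary timeline} is a sequence $y(0),\dots,y(h+1)$ of elements of $D$. We think of $y(i)$ and $y(i+1)$ as its values just before and just after instant $i$. Auxiliary timelines are not part of the plan. They are chosen by the quantifiers of a rule, with the whole plan in view.

\begin{definition}[Guarded atom and clause]
A \emph{guarded atom} has the form $g\Rightarrow R(t_1,\dots,t_r)$, where $g$ is a guard, $R\in\Gamma$, and each $t_j$ is an element of $D$ or a term $y$ or $y'$ for an auxiliary timeline $y$. It holds if, at each instant $i$ whose letter satisfies $g$, the tuple obtained by reading $y$ as $y(i)$ and $y'$ as $y(i+1)$ belongs to $R$. A \emph{clause} is a conjunction of guarded atoms. We omit guards that are always true.
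\end{definition}

\begin{definition}[Alternating rule]\label{def:rule}
An \emph{alternating rule over $\Gamma$} is a sequence of quantifiers followed by a clause, all of whose timelines are bound. There are three kinds of quantifiers.
\begin{enumerate}
\item $\exists y$ ranges over all auxiliary timelines.
\item $\forall u:(U,T)$ ranges over the timelines of a \emph{hidden state variable}. Here $U\subseteq D^r$ is nonempty, $T$ assigns a nonempty subset of $U$ to each element of $U$, and both are listed explicitly. The quantifier ranges over the sequences $u(0),\dots,u(h+1)$ in $U$ with $u(i+1)\in T(u(i))$, and it binds their $r$ components.
\item $\forall a[x=v]$ ranges over the tokens of $x$ with value $v$. The \emph{phase} of $a$ at index $i$ is $0$ if $i\le\st(a)$, it is $1$ if $\st(a)<i\le\en(a)$, and it is $2$ otherwise. For every map $\mu:\{0,1,2\}\to D$, the quantifier binds the auxiliary timeline $a^\mu$ obtained by applying $\mu$ to the phases.
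\end{enumerate}
A planning problem is \emph{over $\Gamma$} if all its rules are alternating rules over $\Gamma$.
\end{definition}

As an example, suppose that each token of $x_1,\dots,x_n$ with value $\mathit{Send}$ needs a channel, and that simultaneous transmissions need different ones. Let $D$ be the set of channels. The requirement is expressed by the prefix $\exists y_1\cdots\exists y_n$ and the atoms
\[
\neg\new(x_i)\Rightarrow y_i'=y_i,\qquad
(x_i'=\mathit{Send}\wedge x_j'=\mathit{Send})\Rightarrow y_i'\ne y_j'\quad(i\neq j).
\]
One can go on to ask that some channels be fixed first, and that the others can then be chosen for every behavior of a hidden source of interference. This gives a prefix $\exists^*\forall\exists^*$.

Existential tokens need no quantifier of their own. Call a \emph{token rule} any sentence made of token quantifiers, in any order, followed by a conjunction of qualitative atoms. For instance,
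\[
\exists b[x=\mathit{Visible}]\ \forall a[x_1=\mathit{Send}]\ \exists c[x_2=\mathit{Ack}].\ \st(b)\le\st(a)\wedge\en(a)\le\st(c)\wedge\en(c)\le\en(b)
\]
asks for a single visibility window that contains all transmissions and an acknowledgment after each. Let $\Gamma_{\le}$ consist of equality, the singletons, and the order on $\{0,1\}$.

\begin{proposition}\label{prop:tokens}
Every token rule can be translated in polynomial time into an alternating rule over $\Gamma_\le$. The two rules agree on all plans in which every quantifier of the token rule has a nonempty range.
\end{proposition}

\begin{proof}
We represent an endpoint $t$ by the timeline $y_t$ with $y_t(i)=1$ if and only if $t<i$. For a universal token $a$, both such timelines are of the form $a^\mu$. We replace $\exists a[x=v]$ by $\exists s\,\exists f$ and add the atoms
\begin{gather*}
\first\Rightarrow s=0,\qquad s\le s',\qquad \neg\st(x,v)\Rightarrow s'=s,\\
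\first\Rightarrow f=0,\qquad \new(x)\Rightarrow f'=s,\qquad \neg\new(x)\Rightarrow f'=f,\qquad \last\Rightarrow f'=1.
\end{gather*}
They say that $s$ rises when a token with value $v$ starts, and that $f$ rises at the next endpoint on $x$. So $s$ and $f$ represent the two endpoints of one such token. Since the ranges are nonempty, these atoms can be moved past the inner quantifiers into the clause. Finally, $t_1\le t_2$ becomes $y'_{t_2}\le y'_{t_1}$, and $t_1<t_2$ becomes $y'_{t_2}\le y_{t_1}$.
\end{proof}

\section{Languages for which no elementary automata exist}\label{sec:lower}

We first show that a language with no edge polymorphism defines a disjunction. We then show that this one disjunction is enough to recover first-order logic.

\begin{definition}[Switch]
A \emph{switch} is a relation $R\subseteq W^3$, for some $W\subseteq D^r$, with two elements $\off,\on\in W$ such that
\begin{itemize}
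\item $R(\off,p,q)$ holds for all $p,q\in W$, and
\item $R(\on,p,q)$ defines an equivalence relation $p\approx q$ on $W$, with $\off\not\approx\on$.
\end{itemize}
We say that $\Gamma$ \emph{defines a switch} if some switch, viewed as a relation of arity $3r$, is pp-definable from $\Gamma$.
\end{definition}

Thus, for $s\in\{\off,\on\}$, the atom $R(s,p,q)$ means ``$s=\off$ or $p\approx q$''. For example, the Horn formula $(s\wedge p\to q)\wedge(s\wedge q\to p)$ defines a switch on $\{0,1\}$.

\begin{lemma}\label{lem:switch}
Given $\Gamma$, one can compute a relation $R$, pp-definable from $\Gamma$, and two elements $\off,\on$ such that either $R$ is a switch with these elements, or $\Gamma$ has an edge polymorphism.
\end{lemma}

\begin{proof}
Let $W\subseteq D^{D^2}$ be the set of binary polymorphisms of $\Gamma$, and let $\off$ and $\on$ be the first and the second projection. Let $R_0\subseteq W^3$ be the set of triples obtained by applying a $6$-ary polymorphism to
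\[
(\off,\off,\off),\quad(\off,\on,\on),\quad(\on,\off,\off),\quad(\on,\on,\on),\quad(\off,\off,\on),\quad(\off,\on,\off).
\]
The relation $R_0$ is computable and invariant, hence pp-definable by Fact~\ref{fact:galois}.

For $f,g\in W$, idempotence gives
\[
f\bigl(g((\off,\off),(\off,\on)),\ g((\on,\off),(\on,\on))\bigr)=f\bigl((\off,g),(\on,g)\bigr)=(f,g).
\]
Consequently, the first four generators yield all triples $(f,g,g)$, and the four generators that begin with $\off$ yield all triples $(\off,f,g)$. The set of generators is closed under swapping the last two entries. So, for every $s\in W$, the graph $R_0(s,\cdot,\cdot)$ on $W$ is reflexive and symmetric. Let $R(s,p,q)$ say that this graph has a walk of length $|W|$ from $p$ to $q$. Then $R$ is pp-definable, each $R(s,\cdot,\cdot)$ is an equivalence relation, and $R(\off,\cdot,\cdot)$ is full. If $R(\on,\off,\on)$ fails, then $R$ is a switch.

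Otherwise, there are $q_0=\off,q_1,\dots,q_l=\on$ in $W$ with $(\on,q_{i-1},q_i)\in R_0$ for $1\le i\le l$. This means that there are polymorphisms $t_i$ satisfying the identities
\[
t_i(a,a,b,b,a,a)=b,\qquad t_i(a,b,a,b,a,b)=q_{i-1}(a,b),\qquad t_i(a,b,a,b,b,a)=q_i(a,b).
\]
These identities hold in the whole variety of Fact~\ref{fact:barto}. In any member of it, take $\alpha,\beta,\gamma$ and $a,b,c,d$ as in the hypothesis of the shifting property, and put
\[
f_i=t_i(a,b,c,d,a,b),\qquad g_i=t_i(a,b,c,d,b,a).
\]
Modulo $\alpha$, both elements equal $t_i(a,a,c,c,a,a)=c$, and so does every $q_j(c,d)$. Modulo $\beta$, they equal $q_{i-1}(c,d)$ and $q_i(c,d)$, respectively. Since $\alpha\cap\beta\subseteq\gamma$, it follows that $f_i\mathrel\gamma q_{i-1}(c,d)$ and $g_i\mathrel\gamma q_i(c,d)$. Moreover $f_i\mathrel\gamma g_i$, because $a\mathrel\gamma b$. By transitivity, $c=q_0(c,d)$ and $d=q_l(c,d)$ are related by $\gamma$. The shifting property holds, and Fact~\ref{fact:barto} gives an edge polymorphism.
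\end{proof}

We consider first-order logic over the instants $0,\dots,h$ of a plan, with their order and a unary predicate for each guard.

\begin{lemma}\label{lem:fo}
Suppose that $\Gamma$ defines a switch. Every first-order sentence can be translated in polynomial time into an alternating rule over $\Gamma$, with a linear number of quantifiers and guarded atoms, that holds in the same plans.
\end{lemma}

\begin{proof}
We build formulas from guarded atoms by conjunction and by quantifiers of the first two kinds. Their ranges are never empty, so the quantifiers can be renamed apart and moved to the front at the end. We may also use pp-definable relations in atoms. The additional variables of a pp-definition become fresh existential timelines, quantified directly in front of the atoms that use them. These timelines occur only unprimed, so their values at different instants are independent.

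\smallskip\noindent\emph{Wires, bits, and links.}
The set $W$ is a projection of $R$, so it is pp-definable. A \emph{wire} is an existential $r$-tuple of timelines, constrained to take all its values in $W$.

A \emph{bit} $u$ is a universal hidden variable with domain $U=\{(\on,\off),(\off,\on)\}$ and with all transitions allowed. We write $u=0$ for the first value and $u=1$ for the second. If $u_0$ and $u_1$ are the two halves of $u$, then $u_b$ is $\on$ when $u=b$ and is $\off$ otherwise.

Let $p$ and $q$ be wires, possibly primed, or elements of $W$. The \emph{link}
\[
[\,g\wedge u^1=b_1\wedge\dots\wedge u^l=b_l\ \Rightarrow\ p\approx q\,]
\]
stands for the atoms $R(u^1_{b_1},p,w_1)$, $R(u^2_{b_2},w_1,w_2)$, \dots, $R(u^l_{b_l},w_{l-1},q)$, all guarded by $g$, where $w_1,\dots,w_{l-1}$ are fresh wires. For $l=0$ we use $R(\on,p,q)$. At an instant that satisfies $g$, these atoms force $p\approx q$ if all the bits have the stated values, and they impose nothing on $p$ and $q$ otherwise. By using one link for each disjunct of a disjunctive normal form, we may put any Boolean combination of guards and bit values on the left. We will only need combinations of bounded size.

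\smallskip\noindent\emph{Probes.}
Let $\go$ and $\hit$ be two such conditions that never hold together, with $\go$ false at the last instant. For a wire $p$ and a possibly primed wire $q$, define
\[
\Probe(\go,\hit,p,q)\ :=\ \exists w.\ [\first\Rightarrow w\approx p]\wedge[\go\Rightarrow w\approx w']\wedge[\hit\Rightarrow w\approx q].
\]
Let $i$ be the first instant at which $\go$ fails. We claim that the probe holds if and only if $\hit$ fails at $i$ or $p(0)$ is equivalent to the value of the term $q$ at instant $i$. Indeed, the links for $\go$ divide the indices into intervals on which $w$ must stay in one class. An interval can be linked to $q$ only at its last index, and only the first interval is linked to $p$. So every later interval can be assigned a suitable value, and the first one, which ends at $i$, gives exactly the stated condition.

\smallskip\noindent\emph{The translation.}
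A first-order variable $z$ is represented by a bit $u_z$. Let $\mk_z$ be the condition $u_z=1\vee\last$. The instant denoted by $z$ is the first one at which $\mk_z$ holds. Every value of $u_z$ denotes an instant, and every instant is denoted by some value.

We may assume that formulas are built from $g(z)$, $z_1\le z_2$, and $z_1<z_2$ by $\wedge$, $\vee$, $\exists$, and $\forall$, since negations can be absorbed into the atoms. For each such formula $\psi$ we construct a formula $N_\psi(p,q)$. Its free objects are two wires $p,q$ and the bits of the free variables of $\psi$, and it satisfies
\begin{equation}\label{eq:net}
N_\psi(p,q)\quad\Longleftrightarrow\quad \psi\text{ is false, or } p(0)\approx q(0).
\end{equation}
Below, $\bar q$ is a fresh existential wire with the links $[\first\Rightarrow\bar q\approx q]$ and $[\bar q\approx\bar q']$. Thus all its values are equivalent to $q(0)$.

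For an atomic formula we take $\Probe(\go,\hit,p,\bar q)$, with the following conditions.
\[
\begin{array}{c|c|c}
\psi&\go&\hit\\ \hline
g(z)&\neg\mk_z&\mk_z\wedge g\\
z_1\le z_2&\neg\mk_{z_1}\wedge\neg\mk_{z_2}&\mk_{z_1}\\
z_1<z_2&\neg\mk_{z_1}\wedge\neg\mk_{z_2}&\mk_{z_1}\wedge\neg\mk_{z_2}
\end{array}
\]
In each row, $\psi$ is true exactly when $\hit$ holds at the first instant at which $\go$ fails. This gives~\eqref{eq:net}. Next, we put
\begin{align*}
N_{\psi_1\vee\psi_2}(p,q)&:=N_{\psi_1}(p,q)\wedge N_{\psi_2}(p,q),\\
N_{\psi_1\wedge\psi_2}(p,q)&:=\exists w.\ N_{\psi_1}(p,w)\wedge N_{\psi_2}(w,q),\\
N_{\exists z\psi}(p,q)&:=\forall u_z.\ N_\psi(p,q).
\end{align*}
The first and third lines satisfy~\eqref{eq:net} directly. In the second, if one conjunct is false then $w$ can be chosen to satisfy the other formula, and if both are true then transitivity forces $p(0)\approx q(0)$.

A universal quantifier is a series connection with one element for each instant. We define $N_{\forall z\psi}(p,q)$ as
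\begin{align*}
\exists w.\ &[\first\Rightarrow w\approx p]\wedge[\last\Rightarrow w'\approx\bar q]\ \wedge\\
&\forall u_z\,\exists p_1\,\exists q_1.\ \bigl(\Probe(\neg\mk_z,\mk_z,p_1,w)\wedge\Probe(\neg\mk_z,\mk_z,q_1,w')\wedge N_\psi(p_1,q_1)\bigr).
\end{align*}
If $u_z$ denotes $i$, the two probes say that $p_1(0)\approx w(i)$ and $q_1(0)\approx w(i+1)$. By induction, the second line therefore says that $w(i)\approx w(i+1)$ for every instant $i$ that satisfies $\psi$. The first line says that $w(0)\approx p(0)$ and $w(h+1)\approx q(0)$. If all instants satisfy $\psi$, such a $w$ exists exactly when $p(0)\approx q(0)$. If some instant $i$ does not, we can let $w$ be $p(0)$ up to index $i$ and $q(0)$ afterwards. So~\eqref{eq:net} holds.

Finally, by~\eqref{eq:net} and $\off\not\approx\on$, a sentence $\chi$ is equivalent to
\[
\exists p\,\exists q.\ [\first\Rightarrow p\approx\off]\wedge[\first\Rightarrow q\approx\on]\wedge N_{\neg\chi}(p,q).
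\]
Each step uses the formulas for the immediate subformulas once, and adds a bounded number of quantifiers and atoms.
\end{proof}

\begin{remark}
The domain $U$ of a bit need not be pp-definable, but the proof gains nothing from this. With all other objects fixed, the set of values of $u$ that satisfy the rest of the rule is invariant under the polymorphisms of $\Gamma$. Arguing one index at a time, we may therefore replace $U$ by its closure under the polymorphisms, without changing the meaning of the rule. That closure is pp-definable by Fact~\ref{fact:galois}.
\end{remark}

Recall that TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height~\cite{Sch16}. Problems that are hard for it have no elementary algorithm.

\begin{theorem}\label{thm:lower}
If $\Gamma$ defines a switch, then plan existence and strategy existence over $\Gamma$ are TOWER-complete. No elementary function of $|P|$ bounds the size of the smallest automaton, deterministic or not, for the solutions of a problem $P$ over $\Gamma$.
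\end{theorem}

\begin{proof}
Satisfiability of first-order sentences over nonempty finite binary words is TOWER-hard~\cite{Sto74,Sch16}. Take one Boolean state variable with all transitions allowed, read its values after the instants $0,\dots,h-1$ as a word, and relativize the sentence to $\neg\last$. Lemma~\ref{lem:fo} then reduces satisfiability to plan existence. The latter is the case of strategy existence in which Eve has no variables.

Conversely, a problem over $\Gamma$ can be written as a sentence of monadic second-order logic. The classical translation of this logic into DFAs~\cite{Tho97} puts both problems in TOWER.

If automata of elementary size existed, every solvable problem would have a solution of elementary length. Exhaustive search would then decide plan existence in elementary time, which is impossible.
\end{proof}

\section{From alternating rules to tests}\label{sec:tests}

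In this section and the next, $\Gamma$ has a $k$-edge polymorphism $e$, and $\A=(D,e)$. We show that a rule is equivalent to polynomially many conditions of the form $\forall\exists$, each of which makes at most $k-1$ universal choices.

We first describe both kinds of universal quantifiers in the same way. Each has a \emph{range automaton} of polynomial size, whose states carry the current values of the timelines that it binds. The accepting runs on a plan are the elements of the range.
\begin{itemize}
\item For $\forall u:(U,T)$, the states are the elements of $U$, all of them initial and accepting, and the transitions are given by $T$.
\item For $\forall a[x=v]$, the states are the three phases, with $0$ initial and $2$ accepting. The loops on $0$ and $2$ are always enabled. The transition $0\to1$ requires $\st(x,v)$, the loop on $1$ requires $\neg\new(x)$, and $1\to2$ requires $\new(x)$.
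\end{itemize}
Each range automaton has a \emph{default run}, which can be followed deterministically and is accepting whenever the range is nonempty. In the first case we fix an initial value and a successor for each value. In the second we take the transition $0\to1$ at the first opportunity.

Now write a rule as
\[
\exists Y_0\ \forall u_1\ \exists Y_1\cdots\forall u_m\ \exists Y_m.\ C,
\]
where each $u_j$ is a universal quantifier of either kind, and each $Y_j$ is a possibly empty tuple of timelines. Fix a plan, and let $X_j$ be the range of $u_j$. If some $X_j$ is empty, the rule is true.

Consider a finite rooted tree with all leaves at depth $m$. The depth of an edge is that of its lower endpoint. A \emph{labeling} assigns to each edge of depth $j$ a value for the timelines bound by $u_j$, not necessarily one from $X_j$. It is \emph{solvable} if each node of depth $j$ can be given a value for $Y_j$ in such a way that $C$ holds along every branch.

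\begin{definition}[Test]
A \emph{test} is a rooted tree with at most $k$ leaves, all at depth $m$, in which at most $k-1$ edges are \emph{marked}. A plan \emph{passes} the test if every labeling of the following form is solvable: each marked edge of depth $j$ has an arbitrary label from $X_j$, and each other edge of depth $j$ has the default run of $u_j$.
\end{definition}

Up to isomorphism, such a tree is determined by the depths of the lowest common ancestors of its pairs of leaves, and it has at most $km$ edges. Hence there are $(m+1)^{O(k^2)}$ tests, and they can be listed in polynomial time.

\begin{lemma}\label{lem:collapse}
Suppose that $X_1,\dots,X_m$ are nonempty. The plan satisfies the rule if and only if it passes all the tests.
\end{lemma}

\begin{proof}
If the rule is true, there is a strategy that chooses each $Y_j$ as a function of $u_1,\dots,u_j$ and always satisfies $C$. Following it along each branch solves every labeling whose labels are in the ranges. So all the tests are passed.

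Conversely, suppose that all the tests are passed. Let $\mathcal T$ be the tree in which each node of depth $j-1$ has one outgoing edge for each element of $X_j$. The rule is true if the labeling of the edges by these elements is solvable. We call them the \emph{true labels}.

For a fixed plan, the assignments that satisfy $C$ form a subuniverse of a power of $\A$. The set $L$ of solvable labelings of $\mathcal T$ is obtained from copies of it by products, intersections, and projection. Hence $L$ is invariant under $e$. For a set $E$ of edges, let $\lambda_E$ be the labeling with the true labels on $E$ and the default runs elsewhere. We prove that $\lambda_E\in L$ for all $E$, by induction on $|E|$.

Suppose first that $|E|\le k-1$. Identify two nodes of the same depth if their paths from the root contain the same edges of $E$. The parents of identified nodes are identified, so the quotient is a tree. The set of edges of $E$ on a path is empty or is determined by its deepest member. Thus the quotient has at most $|E|+1\le k$ leaves. The lower endpoint of an edge of $E$ is identified with no other node. Marking the images of the edges of $E$ therefore gives a test, and $\lambda_E$ induces a labeling of it of the required form. This labeling is solvable. Giving each node of $\mathcal T$ the value of its class shows that $\lambda_E\in L$.

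Suppose now that $E$ contains $k$ distinct edges $\varepsilon_1,\dots,\varepsilon_k$. We claim that
\[
\lambda_E=e\bigl(\lambda_{E\setminus\{\varepsilon_1,\varepsilon_2\}},\ \lambda_{E\setminus\{\varepsilon_1\}},\ \lambda_{E\setminus\{\varepsilon_2\}},\ \dots,\ \lambda_{E\setminus\{\varepsilon_k\}}\bigr).
\]
On the edge $\varepsilon_i$, this is the $i$th identity of a $k$-edge operation, with the true label as $a$ and the default run as $b$. On every other edge, it follows from idempotence. All the arguments are in $L$ by induction, and so is $\lambda_E$.
\end{proof}

\section{DFA accepting solution plans}\label{sec:dfa}

Fix a test for a rule of a problem $P$. The nodes of the test carry $n\le k|P|$ copies of existential timelines in total, and we may assume $n\ge1$. The requirement that $C$ hold along every branch is a clause $C^*$ over these copies and the timelines on the edges. We construct a DFA that decides whether a plan passes the test. It always keeps the current states of the $m$ default runs, and we leave this component implicit.

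\subsection{Viewpoints}

Let $w=\sigma_0\cdots\sigma_{i-1}$ be a prefix of a plan. A \emph{challenge} on $w$ chooses, for each marked edge, a run on $w$ of the corresponding range automaton. The runs begin in initial states and need not be accepting.

\begin{definition}[Viewpoint]
The \emph{viewpoint} of a challenge on $w$ is the pair $(\varphi,F)$ defined as follows. The tuple $\varphi$ consists of the last states of its runs. The set $F\subseteq D^n$ consists of the tuples $Y(i)$ for which there are $Y(0),\dots,Y(i-1)\in D^n$ that, together with $Y(i)$, the challenge, and the default runs, satisfy $C^*$ at all instants before $i$. The set of all viewpoints on $w$ is denoted by $\V(w)$.
\end{definition}

The name is borrowed from~\cite{DMS25}, where a viewpoint follows a single match. Here it records all the ways of answering one challenge.

There are at most $|P|^{O(k)}$ tuples $\varphi$, and every $F$ is a subuniverse of $\A^n$. Call a viewpoint \emph{failing} if all the states in $\varphi$ are accepting and $F=\emptyset$. A plan $w$ on which all ranges are nonempty passes the test if and only if $\V(w)$ has no failing viewpoint.

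Viewpoints can be updated one letter at a time. Suppose that the range automata can move from $\varphi$ to $\varphi'$ on a letter $\sigma$. Together with the default runs, $\varphi$ and $\varphi'$ fix the values of all universal timelines before and after this instant. The atoms of $C^*$ whose guards hold on $\sigma$ then define a subuniverse $\Delta\subseteq D^n\times D^n$. We call $(\varphi',\Delta(F))$ a \emph{successor} of $(\varphi,F)$, where $\Delta(F)$ is the image of $F$ under $\Delta$. Writing $\mathrm{succ}(\W,\sigma)$ for the set of all successors of members of a set $\W$, we have
\[
\V(w\sigma)=\mathrm{succ}(\V(w),\sigma).
\]

The set $\V(w)$ may have exponentially many members, so storing it would give a doubly exponential automaton. We store a small part of it instead.

\subsection{States}

\begin{definition}[Representation]
A subset $\W$ of a set $\V$ of viewpoints \emph{represents} $\V$ if the following holds for every $(\varphi,F)\in\V$ and every subuniverse $S$ of $\A^n$: if $F\cap S=\emptyset$, then there is $(\varphi,F')\in\W$ with $F'\cap S=\emptyset$. The set $\W$ is \emph{irredundant} if no proper subset represents it.
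\end{definition}

Intuitively, $S$ is the set of tuples from which the rest of the plan can be answered. Representation is transitive. Taking $S=D^n$ shows that $\W$ has a failing viewpoint if and only if $\V$ has one.

\begin{lemma}\label{lem:succ}
If $\W$ represents $\V(w)$, then $\mathrm{succ}(\W,\sigma)$ represents $\V(w\sigma)$.
\end{lemma}

\begin{proof}
Let $(\varphi',\Delta(F))$ be a successor of $(\varphi,F)\in\V(w)$, and suppose that $\Delta(F)$ is disjoint from a subuniverse $S$. Then $F$ is disjoint from the preimage $\Delta^{-1}(S)$, which is a subuniverse. Hence some $(\varphi,F')\in\W$ has $F'\cap\Delta^{-1}(S)=\emptyset$. Its successor $(\varphi',\Delta(F'))$ satisfies $\Delta(F')\cap S=\emptyset$.
\end{proof}

The size of irredundant sets is controlled by the next lemma, which is proved in Appendix~\ref{app:compression}. It uses the fact that the sets $F$ are sections of one invariant relation. For $B\subseteq D^N\times D^n$ and $\xi\in D^N$, write $B(\xi)=\{y:(\xi,y)\in B\}$.

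\begin{lemma}\label{lem:compression}
Let $B$ be a subuniverse of $\A^N\times\A^n$, let $\xi_1,\dots,\xi_M\in D^N$, and let $S_1,\dots,S_M$ be subuniverses of $\A^n$. Suppose that $B(\xi_i)\cap S_j=\emptyset$ if and only if $i=j$. Then $M=O(n^{k^2})$, with a constant that does not depend on $N$.
\end{lemma}

\begin{corollary}\label{cor:small}
Every irredundant subset $\W$ of $\V(w)$ has size polynomial in $|P|$, independently of $w$.
\end{corollary}

\begin{proof}
Fix $\varphi$, and let $(\varphi,F_1),\dots,(\varphi,F_M)$ be the members of $\W$ with this first component. Since $(\varphi,F_j)$ cannot be removed, some subuniverse $S_j$ is disjoint from $F_j$ and meets every other $F_i$.

Write $w=\sigma_0\cdots\sigma_{l-1}$. Regard all values of the timelines on the marked edges, at the indices $0,\dots,l$, as a tuple $\xi$ of free variables over $D$. Let $B(\xi,Y(l))$ say that some $Y(0),\dots,Y(l-1)$ satisfy $C^*$ at the instants before $l$. The default runs enter this formula as constants, so $B$ is a subuniverse. Each $F_i$ equals $B(\xi_i)$, where $\xi_i$ comes from a challenge with viewpoint $(\varphi,F_i)$. Lemma~\ref{lem:compression} bounds $M$, and there are polynomially many $\varphi$.
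\end{proof}

The states of the DFA are the irredundant sets reached by the transition function below. Each $F$ is written as its lexicographically first generating set within the size bound of Fact~\ref{fact:edge}(a).

\subsection{Transition function}

The initial state is $\V(\varepsilon)$, which consists of the pairs $(\varphi,D^n)$ with $\varphi$ a tuple of initial states. To process a letter $\sigma$ in a state $\W$, the DFA computes $\mathrm{succ}(\W,\sigma)$. It then repeatedly deletes the first viewpoint whose removal leaves a representing subset, until none can be deleted. A state is final if it contains no failing viewpoint.

By Lemma~\ref{lem:succ} and transitivity, the state reached on $w$ is an irredundant subset that represents $\V(w)$. So, on plans with nonempty ranges, the DFA accepts exactly when the test is passed. By Corollary~\ref{cor:small} and Fact~\ref{fact:edge}(a), each state has a description of polynomial length.

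Transitions can be computed in polynomial space. By Fact~\ref{fact:edge}(c), membership in a subuniverse given by generators is decidable in polynomial space. Membership in $\Delta(F)$ is then decided by enumerating $D^n$. A generating set for $\Delta(F)$ is found by enumerating all sets within the size bound and comparing the subuniverses tuple by tuple. Finally, whether a viewpoint can be deleted is decided by enumerating the generating sets of all subuniverses $S$.

\begin{theorem}\label{thm:upper}
Suppose that $\Gamma$ has an edge polymorphism. There is a polynomial $\rho$, depending only on $\Gamma$, such that the solutions of every problem $P$ over $\Gamma$ are recognized by a DFA with at most $2^{\rho(|P|)}$ states. Its states have descriptions of polynomial length, and its transitions and final states are computable in polynomial space. Plan existence over $\Gamma$ is in PSPACE. Strategy existence is in EXPTIME, and a winning strategy, if there is one, can be computed in exponential time.
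\end{theorem}

\begin{proof}
Run in parallel the DFA that checks the encoding of plans and the DFAs for all the tests of all the rules. Accept if the word is a plan and, for each rule, either some default run is not accepting or all the tests are passed. In the first case a range is empty and the rule is true. In the second case, and only then when all ranges are nonempty, the rule is true by Lemma~\ref{lem:collapse}.

The product has polynomially many components, each described by polynomially many bits. Its nonemptiness can be checked in nondeterministic polynomial space, hence in PSPACE. Its reachable part can be built in exponential time, and the reachability game on it can be solved in exponential time.
\end{proof}

\section{The maximal well-behaved fragments}\label{sec:maximal}

We can now put the two bounds together.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite constraint language over a finite domain with at least two elements, containing equality and the constants. The following are equivalent for planning problems made of alternating rules over $\Gamma$.
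\begin{enumerate}
\item $\Gamma$ has an edge polymorphism.
\item $\Gamma$ does not define a switch.
\item The solutions of every problem $P$ are recognized by a DFA of size $2^{|P|^{O(1)}}$.
\item The solutions of every problem $P$ are recognized by a nondeterministic automaton of size elementary in $|P|$.
\end{enumerate}
If these conditions hold, plan existence is PSPACE-complete and strategy existence is EXPTIME-complete. Otherwise, both are TOWER-complete. Given $\Gamma$, one can decide which case applies.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives $(1)\Rightarrow(3)$, and $(3)\Rightarrow(4)$ is trivial. Theorem~\ref{thm:lower} gives $(4)\Rightarrow(2)$, and Lemma~\ref{lem:switch} gives $(2)\Rightarrow(1)$. To decide the case, compute the relation of Lemma~\ref{lem:switch} and check whether it is a switch.

It remains to prove hardness for PSPACE and EXPTIME. Take an alternating Turing machine with polynomial space and binary branching, together with an input. Charlie has Boolean variables that hold a configuration, Eve has one Boolean variable, and all transitions between values are allowed. The only rule is $g\Rightarrow d_1=d_2$, for two distinct constants $d_1,d_2$, so it says that $g$ never holds. The guard $g$ has polynomial size and holds in the following cases.
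\begin{itemize}
\item At the first instant, the new configuration is not the initial one.
\item At an inner instant, the new configuration is not a successor of the old one. If the old one is universal, only the successor selected by Eve's old value counts.
\item At the last instant, the old configuration is not accepting.
\end{itemize}
Charlie wins if and only if the machine accepts, which gives EXPTIME-hardness~\cite{CKS81}. For a deterministic machine, a solution exists if and only if the machine accepts, which gives PSPACE-hardness.
\end{proof}

The first case contains the languages of Boolean clauses with at most two literals, which are preserved by majority. It also contains linear equations over a finite field and, more generally, cosets of subgroups of powers of a finite group. The second case contains every language with the Horn clause $s\wedge p\to q$, and every language with a relation $s=d\vee p=q$. In the channel example of Section~\ref{sec:rules}, two channels fall in the first case. Three channels fall in the second, because the idempotent polymorphisms of disequality on three elements are projections.

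For the atoms of qualitative timeline-based planning, we obtain the following.

\begin{corollary}\label{cor:tokens}
Consider problems whose rules are token rules, that is, conjunctions of qualitative atoms under an arbitrary prefix of token quantifiers. Their solutions are recognized by DFAs of singly exponential size. Plan existence is in PSPACE, and strategies can be synthesized in exponential time. In particular, this holds for all disjunction-free qualitative problems, eager or not.
\end{corollary}

\begin{proof}
Majority preserves $\Gamma_\le$, so Theorem~\ref{thm:upper} applies to the rules produced by Proposition~\ref{prop:tokens}. In addition, the DFA records which of the quantified values have occurred. If a quantifier of a rule has an empty range, the first such quantifier determines the truth of the rule: it is true for $\forall$ and false for $\exists$. Otherwise the translation is exact.
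\end{proof}

\section{Conclusions}\label{sec:conclusions}

We classified the finite constraint languages with equality and constants by the cost of determinizing their alternating rules over finite plans. With an edge polymorphism, any number of alternations costs a single exponential. Without one, the language defines a switch, and the cost is non-elementary. Thus the only obstacle to efficient synthesis for these rules is a disjunction, which may be hidden inside a conjunction of atoms.

Some questions are not settled by our proofs. For a language with a switch, the exact height of the tower for a fixed number of alternations may depend on finer properties of the language. The lower bound also uses universal variables with restricted domains. If they must range over all of $D$, we do not know the classification. Finally, we have not treated durations written in binary, dense time, or infinite plays.

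\appendix

\section{Proof of Lemma~\ref{lem:compression}}\label{app:compression}

The idea is to replace each $\xi_i$, whose length $N$ is unbounded, by a code of polynomial length. The section $B(\xi_i)$ is recovered from the code through one invariant relation. Then Fact~\ref{fact:edge}(a) applies to the codes.

Put $F_i=B(\xi_i)$. We may assume that $M\ge2$, so that every $F_i$ is nonempty. Write $\pi_I$ for the projection onto a set $I\subseteq\{1,\dots,n\}$ of coordinates, and let $\mathcal I$ be the family of sets $I$ with $|I|\le k-2$.

\subsection{The codes}

For $I\in\mathcal I$, the sets $\pi_IF_1,\dots,\pi_IF_M$ take at most $c=2^{|D|^{k-2}}$ distinct values. For each value, choose one tuple $\xi_j$ such that $\pi_IF_j$ has that value. Let $\xi_{I,i}$ be the tuple chosen for $\pi_IF_i$, so that
\begin{equation}\label{eq:type}
\pi_IB(\xi_{I,i})=\pi_IF_i .
\end{equation}
Let $Z_I$ be the subuniverse of $\A^N$ generated by the at most $c$ tuples chosen for $I$. Two coordinates that agree on all generators agree on all of $Z_I$. Keeping one coordinate of each kind embeds $Z_I$ in a power of $\A$ with exponent at most $|D|^c$. Consequently,
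\[
Z=\A^n\times\prod_{I\in\mathcal I}Z_I
\]
embeds in $\A^{n'}$, where $n'\le n+|D|^c\,|\mathcal I|=O(n^k)$.

Choose $y_i\in F_i$. The \emph{code} of $\xi_i$ is $z_i=(y_i,(\xi_{I,i})_{I\in\mathcal I})\in Z$. Define $B'\subseteq Z\times D^n$ by letting $\bigl((\bar y,(\zeta_I)_{I\in\mathcal I}),\,y\bigr)\in B'$ if and only if
\begin{enumerate}
\item[(i)] there is $\xi\in D^N$ such that $(\xi,\bar y)\in B$ and $(\xi,y)\in B$, and
\item[(ii)] $\pi_Iy\in\pi_IB(\zeta_I)$ for every $I\in\mathcal I$.
\end{enumerate}
Both conditions are built from $B$ and equality by conjunction and existential quantification. So $B'$ is a subuniverse.

\subsection{Recovering the sections}

We claim that $B'(z_i)=F_i$. If $y\in F_i$, then (i) holds with $\xi=\xi_i$, and (ii) holds by~\eqref{eq:type}.

Conversely, let $y\in B'(z_i)$, and let $\xi$ be as in (i). We prove that $\pi_Iy\in\pi_IF_i$ for every set $I$ of coordinates, by induction on $|I|$. For $|I|\le k-2$, this follows from (ii) and~\eqref{eq:type}. Otherwise, choose distinct $j_1,\dots,j_{k-1}\in I$. By induction, for each $t$ there is $y^t\in F_i$ that agrees with $y$ on $I\setminus\{j_t\}$. Apply the operation $p$ of Fact~\ref{fact:edge}(b) to the following $k+3$ members of $B$:
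\[
(\xi,y),\quad(\xi,y_i),\quad(\xi_i,y_i);\qquad(\xi,y),\quad(\xi_i,y^1),\quad\dots,\quad(\xi_i,y^{k-1}).
\]
By the first identity of $p$, the first component of the result is
\[
p(\xi,\xi,\xi_i;\,\xi,\xi_i,\dots,\xi_i)=\xi_i .
\]
Hence the second component, $p(y,y_i,y_i;\,y,y^1,\dots,y^{k-1})$, belongs to $F_i$. At each coordinate in $I$, at most one of $y^1,\dots,y^{k-1}$ differs from $y$. By the second identity of $p$, the second component therefore agrees with $y$ on $I$. This completes the induction, and $I=\{1,\dots,n\}$ gives $y\in F_i$.

\subsection{Counting}

For $1\le j\le M$, the set
\[
T_j=\{z\in Z: B'(z)\cap S_j\ne\emptyset\}
\]
is a subuniverse of $Z$. By the claim and the hypothesis of the lemma, $z_i\in T_j$ if and only if $i\ne j$. For $J\subseteq\{1,\dots,M\}$, the subuniverse $Z\cap\bigcap_{j\in J}T_j$ thus contains exactly those $z_i$ with $i\notin J$. These $2^M$ subuniverses are distinct. Since $Z$ embeds in $\A^{n'}$, Fact~\ref{fact:edge}(a) gives $M=O\bigl((n')^k\bigr)=O(n^{k^2})$. \qed

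\begin{thebibliography}{99}

\bibitem{ADGGM24} R.~Acampora, D.~Della Monica, L.~Geatti, N.~Gigante, and A.~Montanari. Synthesis of timeline-based planning strategies avoiding determinization. In \emph{Proc.\ GandALF}, 2024. arXiv:2410.22757.

\bibitem{AGGMP24} R.~Acampora, L.~Geatti, N.~Gigante, A.~Montanari, and V.~Picotti. Controller synthesis for timeline-based games. \emph{Logical Methods in Computer Science}, 20(3), 2024.

\bibitem{AMRS26} A.~Amarilli, F.~Manea, T.~Ringleb, and M.~L. Schmid. Tractable gap-constraint languages for complex event recognition. \emph{Proc.\ ACM Manag.\ Data}, 4(5), 2026. arXiv:2606.18878.

\bibitem{Bar18} L.~Barto. Finitely related algebras in congruence modular varieties have few subpowers. \emph{Journal of the European Mathematical Society}, 20(6), 2018.

\bibitem{BIMMVW10} J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote, and R.~Willard. Varieties with few subalgebras of powers. \emph{Transactions of the AMS}, 362(3), 2010.

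\bibitem{BC09} M.~Bodirsky and H.~Chen. Relatively quantified constraint satisfaction. \emph{Constraints}, 14(1), 2009.

\bibitem{BKKR69} V.~G. Bodnarchuk, L.~A. Kaluzhnin, V.~N. Kotov, and B.~A. Romov. Galois theory for Post algebras I, II. \emph{Cybernetics}, 5, 1969.

\bibitem{Bol65} B.~Bollob\'as. On generalized graphs. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 16, 1965.

\bibitem{BCV13} S.~Bova, H.~Chen, and M.~Valeriote. Generic expression hardness results for primitive positive formula comparison. \emph{Information and Computation}, 222, 2013.

\bibitem{BMS19} A.~Bulatov, P.~Mayr, and \'A.~Szendrei. The subpower membership problem for finite algebras with cube terms. \emph{Logical Methods in Computer Science}, 15(1), 2019.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1), 1981.

\bibitem{Che08} H.~Chen. The complexity of quantified constraint satisfaction: collapsibility, sink algebras, and the three-element case. \emph{SIAM Journal on Computing}, 37(5), 2008.

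\bibitem{CMOU16} M.~Cialdea Mayer, A.~Orlandini, and A.~Umbrico. Planning and execution with flexible timelines: a formal account. \emph{Acta Informatica}, 53(6--8), 2016.

\bibitem{DGLM20} D.~Della Monica, N.~Gigante, S.~La Torre, and A.~Montanari. Complexity of qualitative timeline-based planning. In \emph{Proc.\ TIME}, LIPIcs 178, 2020.

\bibitem{DMS25} D.~Della Monica, A.~Montanari, and P.~Sala. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988, 2025.

\bibitem{DKS12} T.~Dent, K.~A. Kearnes, and \'A.~Szendrei. An easy test for congruence modularity. \emph{Algebra Universalis}, 67, 2012.

\bibitem{Gei68} D.~Geiger. Closed systems of functions and predicates. \emph{Pacific Journal of Mathematics}, 27(1), 1968.

\bibitem{GMOCR20} N.~Gigante, A.~Montanari, A.~Orlandini, M.~Cialdea Mayer, and M.~Reynolds. On timeline-based games and their complexity. \emph{Theoretical Computer Science}, 815, 2020.

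\bibitem{Gum83} H.~P. Gumm. Geometrical methods in congruence modular algebras. \emph{Memoirs of the AMS}, 45(286), 1983.

\bibitem{KS12} K.~A. Kearnes and \'A.~Szendrei. Clones of algebras with parallelogram terms. \emph{International Journal of Algebra and Computation}, 22(1), 2012.

\bibitem{Mon85} B.~Monien. How to find long paths efficiently. \emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem{Mus94} N.~Muscettola. HSTS: integrating planning and scheduling. In \emph{Intelligent Scheduling}. Morgan Kaufmann, 1994.

\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Transactions on Computation Theory}, 8(1), 2016.

\bibitem{Sto74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{Tho97} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, volume 3. Springer, 1997.

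\bibitem{ZMW23} D.~Zhuk, B.~Martin, and M.~Wrona. The complete classification for quantified equality constraints. In \emph{Proc.\ SODA}, 2023.

\end{thebibliography}

\end{document}
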